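# Minimax Limits of Phase-Blind Support Screening in Sparse Phase Retrieval: A Transition at Sparsity Ten

Claude

*Autonomous unpublished manuscript*

**Abstract.** The screening stage of sparse phase retrieval reads only the diagonal of a spectral matrix, so it never sees the phases of the sensing vectors. Recent work optimizes the scalar preprocessor that defines this diagonal. This paper asks how well an arbitrary procedure can do with the same data. In the complex Gaussian model, we determine, up to universal constants, the number of measurements needed to select $k$ coordinates that miss at most a fraction $\epsilon$ of the energy of a $k$-sparse signal in dimension $n$. For $k\ge 11$ it is $k^2\epsilon^{-2}\log(n/k)$, and diagonal screening is rate-optimal. For growing $k$ the exact constant is $2$, and centered screening attains it. For $2\le k\le 9$ the sample complexity drops to $\epsilon^{-(k-2)/4}\log n$. No scalar preprocessor of the intensities attains this rate, but a tuning-free linear program does. At $k=10$ the gain over $\epsilon^{-2}\log n$ is a factor of order $\log(1/\epsilon)$. The lower bounds hold without computational assumptions.

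## I. Introduction

Sparse phase retrieval is the problem of recovering a $k$-sparse vector $\mathbf x\in\mathbb C^n$ from the intensities

$$
y_i=|\mathbf a_i^*\mathbf x|^2,\qquad i=1,\dots,m. \tag{1}
$$

We take the $\mathbf a_i$ to be independent $\mathcal{CN}(0,\mathbf I_n)$ vectors. Many algorithms first estimate the support from the diagonal of a weighted covariance matrix (Stage One), and then compute an eigenvector on the selected coordinates (Stage Two) [2]–[4].

Xu and Eldar [1] recently treated Stage One as a design problem. They showed that the centered weight $y-1$ maximizes a deflection quotient, and they derived a spherical counterpart. For the latter they proved that the $k$ selected coordinates leak at most a fraction $\epsilon$ of the energy, under a sample-size condition with leading term $Ck^2\epsilon^{-2}\log n$.

Every screening rule in [1], whether Gaussian, spherical, or plug-in, depends only on the intensities $y_i$ and the moduli $|a_{ij}|$. These data form a statistical experiment in which both the measurements and the sensing matrix have lost their phases. The same experiment describes an instrument calibrated by switching on one source at a time and recording intensities. This leads to the question: *does diagonal screening extract everything that these data reveal about the support?*

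Existing theory does not settle this. The phase transitions for diagonal thresholding in sparse PCA [5] and for screening followed by PCA [6] concern specific algorithms. The information-theoretic limits in [7], [8] cover all estimators, but their phase retrieval version gives the estimator the complete sensing matrix and has order $k\log(n/k)$. The improved initializers of [9], [10] use off-diagonal entries, and hence phases. To our knowledge, the phase-blind experiment has not been studied.

We make three contributions.

1. **Minimax rate.** We determine the phase-blind sample complexity for every $k\ge2$, up to universal constants (Theorem 1). Its dependence on $\epsilon$ changes at $k=10$.
2. **Exact constant.** For growing $k$, the threshold is $2k^2\epsilon^{-2}\log(n/k)$. Under a mild growth condition, the screening step of [1] attains it (Theorem 2).
3. **Faster rules at small sparsity.** For $k\le10$, we construct polynomial-time rules that attain the minimax rate (Theorem 3). They outperform every scalar preprocessor of the intensities as $\epsilon\to0$ (Proposition 2).

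Section II sets up the experiment, and Section III states the results. Section IV proves the converses. Section V discusses their scope, and Section VI concludes. The appendices contain the supporting propositions and the achievability proofs.

## II. Preliminaries and Problem Setup

We normalize $\|\mathbf x\|_2=1$ and write $p_j=|x_j|^2$ and $b_{ij}=|a_{ij}|^2$. The index $i$ is dropped for a generic measurement. The set $S$ has exactly $k$ elements and contains the support. Unless stated otherwise, $c$ and $C$ denote positive universal constants that may change between occurrences.

### A. Diagonal Data and Phase-Blind Rules

A *phase-blind rule* is any measurable, possibly randomized, map from $(y_i,b_{i1},\dots,b_{in})_{i\le m}$ to a set $\widehat S$ of $k$ coordinates. As in [1], its loss is

$$
\operatorname{leak}(\widehat S)=\sum_{j\notin\widehat S}p_j .
$$

Let $m^\star(n,k,\epsilon)$ be the least $m$ for which some phase-blind rule satisfies $\mathbb P(\operatorname{leak}(\widehat S)\le\epsilon)\ge3/4$ for every $k$-sparse unit vector.

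*Diagonal screening* with preprocessor $f$ keeps the $k$ largest of the scores

$$
s_j=\frac1m\sum_{i=1}^m f(y_i)(b_{ij}-1), \tag{2}
$$

with ties broken by index. Up to a common shift, these are the diagonal entries of $m^{-1}\sum_i f(y_i)\mathbf a_i\mathbf a_i^*$. By [1, Proposition 1], if $\mathbb Ef(y)^2<\infty$, then

$$
\mathbb E[f(y)(b_j-1)]=\beta_fp_j,\qquad \beta_f=\mathbb E[(y-1)f(y)]. \tag{3}
$$

We will use the clipped centered preprocessor

$$
f_k(y)=\min\{y,k^{1/4}\}-1 .
$$

It satisfies $\mathbb Ef_k^2\le1$ and $\beta_{f_k}=1-(1+k^{1/4})e^{-k^{1/4}}\ge1/4$. Both quantities tend to $1$ as $k\to\infty$.

### B. Laguerre Coordinates for the Joint Law

The Laguerre basis used in [1] to expand preprocessors also describes the whole experiment. Expansions of this type for multivariate gamma laws go back to [11]. Let $L_\ell$ be the Laguerre polynomials, and put $L_\alpha(\mathbf b)=\prod_jL_{\alpha_j}(b_j)$.

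**Proposition 1 (Information in one measurement).** *For every $\ell\ge0$ and every multi-index $\alpha$,*

$$
\mathbb E[L_\ell(y)L_\alpha(\mathbf b)]=\mathbf 1\{|\alpha|=\ell\}\binom{\ell}{\alpha}\mathbf p^\alpha. \tag{4}
$$

*If $p_j<1$, then $I(y;b_j)\le p_j^2/(1-p_j^2)$. If $\max_jp_j\le1/12$, then*

$$
I(y;\mathbf b)\le\tfrac12\|\mathbf p\|_2^2+C\|\mathbf p\|_2^3. \tag{5}
$$

Appendix A contains the proof.

### C. The Triangle Slack

Write $\bar a_jx_j=|a_j||x_j|e^{\mathrm i\theta_j}$. The phases $\theta_j$ can be taken independent, uniform, and independent of the moduli. Given the moduli, $\mathbf a^*\mathbf x$ is therefore a Pearson random walk in the plane with known step lengths. The *slack* in the triangle inequality is

$$
\rho=\sum_j|x_j||a_j|-\sqrt y .
$$

Projecting the walk onto the direction of its $l$-th step gives, for any $l$,

$$
0\le\rho\le\sum_j|x_j||a_j|\bigl(1-\cos(\theta_j-\theta_l)\bigr). \tag{6}
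$$

Short planar walks have nonsmooth densities [12]. For small $k$, the boundary $\rho=0$ carries information that the scores (2) miss.

## III. Main Results

We first give the minimax rate, then its exact constant for growing sparsity, and finally the rules that attain it at small sparsity.

### A. The Minimax Rate

Define

$$
\omega_k(\epsilon)=
\begin{cases}
\epsilon^{(k-2)/4}, & 2\le k\le9,\\
\epsilon^2\log(1/\epsilon), & k=10,\\
\epsilon^2, & k\ge11.
\end{cases}
$$

**Theorem 1 (Phase-blind sample complexity).** *There are universal constants $c,C,C_0>0$ such that, for all $k\ge2$, $n\ge C_0k$, and $0<\epsilon\le1/4$,*

$$
c\,\frac{k^2\log(n/k)}{\omega_k(\epsilon)}\le m^\star(n,k,\epsilon)\le C\,\frac{k^2\log(n/k)}{\omega_k(\epsilon)} .
$$

*For $k\ge11$, diagonal screening with $f_k$ attains the upper bound.*

The lower bound is proved in Section IV and the upper bound in Appendix B.

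The location of the transition has an informal explanation. Consider $k-1$ large coordinates and one coordinate of amplitude $\sqrt\epsilon$. A typical measurement carries information of order $\epsilon^2$ about the small coordinate. With probability of order $\epsilon^{(k-2)/4}$, however, the $k-2$ relative phases of the large steps are all $O(\epsilon^{1/4})$. The small step can then push $\sqrt y$ beyond the total length of the large steps, which reveals information of order one. The two contributions balance when $(k-2)/4=2$.

### B. The Exact Constant for Growing Sparsity

**Theorem 2 (Sharp threshold).** *Fix $\epsilon\in(0,1)$ and $\vartheta>0$. Let $k\to\infty$, $n/k\to\infty$, and $m=\lceil\vartheta k^2\epsilon^{-2}\log(n/k)\rceil$.*

*(i) If $\vartheta<2$, then $\inf_{\mathbf x}\mathbb P(\operatorname{leak}\le\epsilon)\to0$ for every sequence of phase-blind rules.*

*(ii) If $\vartheta>2$, then $\inf_{\mathbf x}\mathbb P(\operatorname{leak}\le\epsilon)\to1$ for diagonal screening with $f_k$. If also $\log^2n=o(k)$, the same holds for the plug-in spherical screening step of [1, Algorithm 1].*

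*In particular, $m^\star(n,k,\epsilon)=(2+o(1))\,k^2\epsilon^{-2}\log(n/k)$.*

The deflection criterion was adopted in [1] because it is tractable. Theorem 2 shows that, in this regime, the design it selects is minimax to first order among all procedures using the same data, including exhaustive search.

### C. Beyond Scalar Preprocessors at Small Sparsity

For $k\le10$, tuning $f$ cannot produce the rate in Theorem 1.

**Proposition 2 (Limit of scalar preprocessing).** *Under the assumptions of Theorem 1, suppose that diagonal screening with some $f$ satisfies $\mathbb P(\operatorname{leak}\le\epsilon)\ge3/4$ for every $k$-sparse unit vector. Then $m\ge c\,\epsilon^{-2}\log(n/k)$, even if $f$ depends on $(m,n,k,\epsilon)$.*

Thus, for $k\ge2$, the family (2) contains a rate-optimal rule as $\epsilon\to0$ if and only if $k\ge11$. The following two rules use the slack instead.

**Algorithm 1: Screening by the triangle inequality.** Compute any solution $\widehat{\mathbf u}$ of

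$$
\min_{\mathbf u\ge0}\ \sum_ju_j\quad\text{subject to}\quad\sum_j|a_{ij}|u_j\ge\sqrt{y_i},\quad i=1,\dots,m. \tag{7}
$$

Return the indices of its $k$ largest entries.

**Algorithm 2: Slack-weighted screening for $k=10$.**

1. On half of the sample, compute the scores (2) with $f_{10}$. Set $\widehat p_j=s_j/\beta_{f_{10}}$ and $H=\{j:\widehat p_j>\sqrt\epsilon\}$. If $|H|\ge10$, return ten elements of $H$.
2. Otherwise set $\tau=\epsilon^{1/8}$ and compute, on the other half,

$$
\widehat\rho_i=\sum_{j\in H}\sqrt{\widehat p_j}\,|a_{ij}|-\sqrt{y_i},\qquad \psi_i=\bigl(\max\{\widehat\rho_i,-\tau\}+2\tau\bigr)^{-2}.
$$

3. Return $H$ together with the $10-|H|$ indices outside $H$ for which $\sum_i\psi_i(b_{ij}-1)$ is largest.

**Theorem 3 (Rules for small sparsity).**

*(i) For each $k\ge2$ there is $C_k$ with the following property. If $\epsilon\in(0,1)$ and $m\ge C_k\epsilon^{-(k-2)/4}\log n$, then Algorithm 1 has $\operatorname{leak}\le\epsilon$ with probability at least $1-n^{-2}$.*

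*(ii) There is a universal $\epsilon_0>0$ with the following property. If $k=10$, $\epsilon\le\epsilon_0$, and $m\ge C\log n/\omega_{10}(\epsilon)$, then Algorithm 2 has $\operatorname{leak}\le\epsilon$ with probability at least $3/4$.*

Program (7) needs neither $\epsilon$ nor $\|\mathbf x\|_2$. It is related to the linear programming estimators for regression with one-sided errors [13]. Unlike SparsePhaseMax [14], it uses no sensing phases and no anchor vector.

Algorithm 2 has a counterpart in [1]. The exact spherical optimum found there has a double pole where the Cauchy–Schwarz inequality is tight. The weight $\psi$ is a regularized double pole where the triangle inequality is tight.

## IV. Proofs of Converse Results

All three converses use *two-level signals*. Given $d<k$ and $\sigma\in(0,1)$, let $H=\{1,\dots,d\}$ and let $T$ consist of $\kappa=k-d$ further indices. Set $p_j=(1-\sigma)/d$ on $H$ and $p_j=q:=\sigma/\kappa$ on $T$.

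We also use the following consequence of data processing. For laws $P,Q$ and an event $E$,

$$
P(E)\log\frac1{Q(E)}\le D(P\|Q)+\log2. \tag{8}
$$

### A. An Information Bound for Small Coordinates

**Lemma 1.** *For a two-level signal with $d=\min\{k-1,10\}$ and $\sigma\le1/2$,*

$$
I(y;\mathbf b_T\mid\mathbf b_H)\le C\omega_k(\sigma)/k .
$$

The proof bounds mutual information by a logarithmic Sobolev inequality, as in [15]. It then integrates by parts in the unobserved phases, in the manner of Malliavin calculus [16].

*Proof.* Let $r_j=|a_j||x_j|$. If $k=2$, then $y=r_1^2+r_2^2+2r_1r_2\cos\theta$ with $\theta$ uniform, and $\mathbb E(y-r_1^2)^2=2\sigma$. Hence $h(y\mid r_1)\le\frac12\log(4\pi e\sigma)$. On the other hand,

$$
h(y\mid r_1,r_2)=\mathbb E\log(2r_1r_2)+h(\cos\theta)\ge\tfrac12\log\sigma-C .
$$

This proves the case $k=2$. Assume from now on that $d\ge2$, and identify $\mathbb C$ with $\mathbb R^2$.

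**Step 1: Two bounds for a smooth density.** Let $V=\sum_{j\in T}\sqrt{qb_j}\,e_j$, where $e_j=e^{\mathrm i\theta_j}$. Then $V\sim\mathcal{CN}(0,\sigma)$. Let $W$ be independent of $\mathbf a_T$, with a smooth, compactly supported density $g$. Put

$$
J_s=\sup_{|e|=1}\int\frac{(\partial_e^sg)^2}{g},\qquad s=1,2 .
$$

The derivatives of $g$ vanish almost everywhere on $\{g=0\}$, and we read $0/0$ as $0$. We claim that

$$
I(W+V;\mathbf b_T)\le\min\Bigl\{\log\Bigl(1+\frac{\sigma J_1}2\Bigr),\ \frac{\sigma^2J_2}{4\kappa}\Bigr\}. \tag{9}
$$

For the first bound, the left side is at most $I(W+V;V)=h(W+V)-h(W)$. Let $G\sim\mathcal N(0,\mathbf I_2)$, and let $J$ denote Fisher information, so that $J(W)\le2J_1$. De Bruijn's identity and Stam's inequality $J(X+X')^{-1}\ge J(X)^{-1}+J(X')^{-1}$ for independent summands [17] give

$$
\frac{\mathrm d}{\mathrm dt}h(W+\sqrt t\,G)=\frac12J(W+\sqrt t\,G)\le\frac1{J_1^{-1}+t}.
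$$

Integrating over $0\le t\le\sigma/2$ proves the first bound.

For the second, let $F(z\mid\mathbf b_T)=\mathbb E_\theta\,g(z-V)$ be the conditional density of $W+V$. Gross's inequality [18], applied to a function of the squared moduli of a standard complex Gaussian vector, reads

$$
\operatorname{Ent}(F)\le\sum_j\mathbb E\bigl[b_j(\partial_{b_j}F)^2/F\bigr].
$$

Here $\operatorname{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. Integrating over $z$ gives

$$
I(W+V;\mathbf b_T)\le\sum_{j\in T}\mathbb E\Bigl[b_j\int\frac{(\partial_{b_j}F)^2}{F}\,\mathrm dz\Bigr]. \tag{10}
$$

For smooth $\varphi$ and $e=e^{\mathrm i\theta}$, the second $\theta$-derivative of $\varphi(\lambda e)$ is $\lambda^2\partial_{\mathrm ie}^2\varphi-\lambda\partial_e\varphi$, and it has mean zero. Hence $\mathbb E_\theta\partial_e\varphi=\lambda\,\mathbb E_\theta\partial_{\mathrm ie}^2\varphi$. Taking $\lambda=\sqrt{qb_j}$ yields

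$$
\partial_{b_j}F=\frac q2\,\mathbb E_\theta\bigl[(\partial_{\mathrm ie_j}^2g)(z-V)\bigr].
$$

By Cauchy–Schwarz and Fubini, $\int(\partial_{b_j}F)^2/F\le q^2J_2/4$. Substituting into (10) proves (9).

**Step 2: Degeneracy of the large steps.** Now let $W=\sum_{j\in H}r_je^{\mathrm i\theta_j}$. Its Jacobian with respect to $\theta=(\theta_j)_{j\in H}$ is the real $2\times d$ matrix $M$ with columns $\mathrm ir_je^{\mathrm i\theta_j}$. Define

$$
M^+=M^\top(MM^\top)^{-1},\qquad \mu=\|M\|_F,\qquad\nu=\|M^+\|_F,\qquad K=\mu\nu^2,
$$

with $K=\infty$ if $M$ has rank less than two.

The entries of $M$ are independent centered Gaussians with a common variance in $[1/40,1/4]$. Moreover, $\nu^2=D_1^{-2}+D_2^{-2}$, where $D_l$ is the distance from row $l$ to the span of the other row. Write $\mu^2=D_l^2+E_l^2$. Then $D_l$ and $E_l$ are independent scaled chi variables with $d-1$ and $d+1$ degrees of freedom.

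If $K>1/t$, then $D_l^2<2t(D_l+E_l)$ for some $l$. This forces $D_l<4t$ or $D_l^2<4tE_l$. Since $\mathbb P(D_l<u)\le Cu^{d-1}$,

$$
\mathbb P(K>1/t)\le Ct^{(d-1)/2},\qquad 0<t\le1. \tag{11}
$$

Next fix $\mathbf r=(r_j)_{j\in H}$. Then $\mu$ is constant, $\mu\nu\ge1$, and the first two $\theta$-derivatives of $M$ are bounded by $C\mu$. With the orthogonal projection $\Pi=\mathbf I-M^+M$, we have

$$
\begin{aligned}
\partial M^+&=-M^+(\partial M)M^++\Pi(\partial M)^\top(M^+)^\top M^+,\\
\partial\Pi&=-M^+(\partial M)\Pi-\Pi(\partial M)^\top(M^+)^\top .
\end{aligned}
$$

Consequently, for $s=1,2$,

$$
|\nabla_\theta^sM^+|\le C\nu(\mu\nu)^s,\qquad|\nabla_\theta^s\log K|\le C(\mu\nu)^s. \tag{12}
$$

**Step 3: Localization.** Choose a smooth $\eta\ge0$, compactly supported in $(-1,1)$, with $\sum_{\ell\in\mathbb Z}\eta(t-\ell)^4=1$. Set $\chi_\ell=\eta(\log_2K-\ell)^4$. Introduce a label $\Gamma$ with $\mathbb P(\Gamma=\ell\mid\mathbf a)=\chi_\ell$. Since $(\mathbf a_H,\Gamma)$ is independent of $\mathbf a_T$ and $y=|W+V|^2$,

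$$
I(y;\mathbf b_T\mid\mathbf b_H)\le I(W+V;\mathbf b_T\mid\mathbf r,\Gamma). \tag{13}
$$

Fix $\mathbf r$ and $\ell$ with $w:=\mathbb E_\theta\chi_\ell>0$, and put $\bar w=\mathbb P_\theta(\chi_\ell>0)\ge w$. Conditionally on $\mathbf r$ and $\Gamma=\ell$, the phases have density $\chi_\ell/w$ with respect to the uniform law. The map $\theta\mapsto W$ is a submersion on the support of $\chi_\ell$. Therefore $W$ has a smooth, compactly supported conditional density $g$.

For a unit vector $e$, define $\mathcal A_e\chi=-\operatorname{div}_\theta(\chi M^+e)$. Since $MM^+e=e$, integration by parts on the torus gives

$$
\mathbb E_\theta[\chi_\ell\,\partial_e^s\varphi(W)]=\mathbb E_\theta[\varphi(W)\,\mathcal A_e^s\chi_\ell]
$$

for every smooth $\varphi$. Because $\chi_\ell$ is a fourth power, (12) implies

$$
|\mathcal A_e^s\chi_\ell|\le CK^s\sqrt{\chi_\ell}\le C2^{s\ell}\sqrt{\chi_\ell},\qquad s=1,2 .
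$$

The integration-by-parts identity shows that $(-1)^s(\partial_e^sg/g)(W)$ is the conditional expectation of $\mathcal A_e^s\chi_\ell/\chi_\ell$ given $W$. By Jensen's inequality,

$$
J_s\le C4^{s\ell}\,\bar w/w .
$$

We now apply (9). The function $w\mapsto w\log(1+A/w)$ is increasing for $A>0$, so the contribution of $\ell$ to (13), at fixed $\mathbf r$, is at most

$$
\bar w\,\min\bigl\{\log(1+C4^\ell\sigma),\ C16^\ell\sigma^2/\kappa\bigr\}.
$$

**Step 4: Summation.** We have $\mathbb E_{\mathbf r}\bar w\le\mathbb P(K>2^{\ell-1})$. Using $\bar w\le1$ for $\ell\le0$ and (11) for $\ell\ge1$,

$$
I(y;\mathbf b_T\mid\mathbf b_H)\le\frac{C\sigma^2}\kappa+C\sum_{\ell\ge1}2^{-\ell(d-1)/2}\min\Bigl\{\log(1+C4^\ell\sigma),\ \frac{16^\ell\sigma^2}\kappa\Bigr\}.
$$

If $d=10$, the second entry of the minimum gives a convergent series. The total is at most $C\sigma^2/\kappa$, and $\kappa\ge k/11$.

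If $d\le9$, then $\kappa=1$ and $d=k-1$. Split the sum at $\ell_0=\lfloor\frac12\log_2(1/\sigma)\rfloor$. For $\ell>\ell_0$ the logarithm is at most $C(\ell-\ell_0)$, so these terms contribute at most $C\sigma^{(d-1)/4}$. The remaining terms contribute at most

$$
C\sigma^2\sum_{\ell=0}^{\ell_0}2^{\ell(9-d)/2}.
$$

This is $O(\sigma^{(d-1)/4})$ for $d\le8$, and $O(\sigma^2\log(1/\sigma))$ for $d=9$. ∎

### B. Proofs of the Lower Bound in Theorem 1 and of Proposition 2

Take the signal of Lemma 1 with $\sigma=2\epsilon$, and draw $T$ uniformly. Let $P$ be the joint law of $T$ and the data. Obtain $Q$ from $P$ by replacing all $b_{ij}$ with $j\notin H$ by fresh independent $\mathrm{Exp}(1)$ variables. Then

$$
D(P\|Q)=m\,I(y;\mathbf b_T\mid\mathbf b_H),
$$

where the information is computed for a fixed $T$. Under $Q$, the data are independent of $T$.

The event $\operatorname{leak}\le\epsilon$ requires $|\widehat S\cap T|\ge\kappa/2$. By a union bound over subsets of $T$, its $Q$-probability is at most

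$$
2^\kappa\Bigl(\frac k{n-d}\Bigr)^{\kappa/2}\le\Bigl(\frac{8k}n\Bigr)^{\kappa/2}.
$$

For a rule with success probability at least $3/4$, inequality (8) and Lemma 1 therefore give

$$
\frac{Cm\,\omega_k(2\epsilon)}k\ge\frac{3\kappa}8\log\frac n{8k}-\log2\ge ck\log\frac nk,
$$

provided $C_0$ is large. Since $\omega_k(2\epsilon)\le4\omega_k(\epsilon)$, the lower bound follows.

For Proposition 2, take $d=k-1$, $\sigma=2\epsilon$, and $T=\{J\}$ with $J$ uniform. Success requires $s_J$ to rank among the top $k$ scores outside $H$. This event does not involve the columns of moduli indexed by $H$, so we discard them from both $P$ and $Q$. By Proposition 1, the remaining divergence is at most $16m\epsilon^2/3$. The event has $Q$-probability $k/(n-k+1)$, and (8) gives the claim. ∎

### C. Proof of Theorem 2(i)

We approximate the experiment by one whose columns are independent given the intensities. In that experiment, success is so unlikely that (8) absorbs the approximation error. Constants in this subsection may depend on $\epsilon$ and $\vartheta$.

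Choose $\sigma\in(\epsilon,1)$, $\gamma\in(0,1)$, and $\lambda>1$ such that

$$
\lambda\vartheta\sigma^2<2\epsilon^2(1-\gamma)^2. \tag{14}
$$

Use the two-level signal with $d=\lceil\gamma k\rceil$ and uniform $T$. Then $\max_jp_j=O(1/k)$. Write $f=f_k$.

Let $P$ be the true joint law of $T$ and the data. Define $\widetilde P$ by keeping the law of $(T,y_1,\dots,y_m)$ and making the $b_{ij}$ conditionally independent exponentials with rates $1-p_jf(y_i)$. By (3), (5), and the uniform bound $|p_jf|=O(k^{-3/4})$,

$$
\begin{aligned}
\frac1mD(P\|\widetilde P)&=I(y;\mathbf b)-\sum_j\mathbb E\bigl[p_jf(y)b_j+\log(1-p_jf(y))\bigr]\\
&=I(y;\mathbf b)-\bigl(\beta_f-\tfrac12\mathbb Ef^2+o(1)\bigr)\|\mathbf p\|_2^2=o(1/k).
\end{aligned}
$$

Hence $D(P\|\widetilde P)=o(k\log(n/k))$.

Success requires $|\widehat S\cap T|\ge t:=\lceil(1-\epsilon/\sigma)\kappa\rceil$. Let $A$ be a uniformly chosen $t$-subset of $T$. Then

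$$
\widetilde P(\operatorname{leak}\le\epsilon)\le2^\kappa\widetilde P(A\subset\widehat S).
$$

Obtain $Q$ from $\widetilde P$ by resetting the rates on $A$ to $1$. Under $Q$, given the data and $T\setminus A$, the set $A$ is uniform among the $t$-subsets of the remaining indices. Thus $Q(A\subset\widehat S)\le(k/(n-k))^t$. Since $tq^2\|f\|_\infty^2\to0$,

$$
\mathbb E_Q\Bigl(\frac{\mathrm d\widetilde P}{\mathrm dQ}\Bigr)^\lambda
=\Bigl(\mathbb E\Bigl[\Bigl(\frac{(1-qf)^\lambda}{1-\lambda qf}\Bigr)^t\Bigr]\Bigr)^m
\le\exp\Bigl(\frac{\lambda(\lambda-1)}2\,mtq^2(1+o(1))\Bigr).
$$

Hölder's inequality and (14) now give

$$
\log\widetilde P(A\subset\widehat S)\le\frac{\lambda-1}\lambda\,t\Bigl[\frac\lambda2mq^2(1+o(1))-\log\frac{n-k}k\Bigr]\le-ck\log\frac nk .
$$

The factor $2^\kappa$ is negligible because $n/k\to\infty$. Applying (8) to $P$ and $\widetilde P$ yields $P(\operatorname{leak}\le\epsilon)\to0$. ∎

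## V. Discussion

### A. The Role of Complex Phases

The lower bounds depend on the unobserved phases being continuous. Hiding the signs of a real sensing matrix has a much weaker effect.

**Proposition 3 (Real measurements).** *Let $\mathbf x\in\mathbb R^n$ be $k$-sparse, let the $a_{ij}$ be independent real standard Gaussians, and let $m=k+1$. Almost surely, every $k$-sparse real vector $\mathbf x'$ consistent with the data $(y_i,|a_{ij}|)$ satisfies $|x_j'|=|x_j|$ for all $j$.*

The proof is in Appendix A. In the real model, exhaustive search therefore finds the support from $k+1$ measurements. In the complex model, no amount of computation avoids the factor $k^2\log(n/k)$.

### B. Scope of the Results

The converses concern rules that output $k$ coordinates without using the sensing phases. They do not restrict methods that use off-diagonal entries, such as [9], [10].

The results are minimax, so particular signals may be easier. Theorem 2 keeps $\epsilon$ fixed, whereas Theorem 1 is uniform in $\epsilon$. The gains at small sparsity are proved for noiseless data. Their constants are not optimized, and we have not tested numerically how small $\epsilon$ must be for the gains to appear.

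## VI. Conclusion

We determined the statistical limits of the data available to Stage One. Diagonal screening is rate-optimal from sparsity eleven onward, and the centered design attains the exact minimax constant as the sparsity grows. At sparsity ten and below, measurements that nearly saturate the triangle inequality determine the rate, and they can be exploited in polynomial time. Exact constants at fixed sparsity and the effect of measurement noise remain open.

## Appendix A: Proofs of Supporting Propositions

### A. Proof of Proposition 1

Let $G_t(y)=\sum_\ell L_\ell(y)t^\ell=(1-t)^{-1}e^{-ty/(1-t)}$. The Gaussian formula $\mathbb Ee^{-\mathbf a^*B\mathbf a}=1/\det(\mathbf I+B)$ and the rank-one determinant identity give, near the origin,

$$
\mathbb E\Bigl[G_t(y)\prod_jG_{t_j}(b_j)\Bigr]=\frac1{1-t\sum_jp_jt_j}.
$$

Comparing coefficients proves (4).

Let $P_0$ be the law under which $y,b_1,\dots,b_n$ are independent $\mathrm{Exp}(1)$ variables. The products $L_\ell L_\alpha$ are orthonormal in $L^2(P_0)$. If the coefficients (4) are square-summable, their series $\Lambda$ is the density of $(y,\mathbf b)$ with respect to $P_0$. Indeed, $\Lambda\,\mathrm dP_0$ and the true law have the same moments, and both have finite exponential moments near the origin.

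The same argument applies to the pair $(y,b_j)$. Its chi-square divergence from independence is $\sum_{\ell\ge1}p_j^{2\ell}$, which bounds $I(y;b_j)$.

For (5), put $\xi=\sum_jp_je^{\mathrm i\theta_j}$ and

$$
c_\ell=\sum_{|\alpha|=\ell}\Bigl[\binom\ell\alpha\mathbf p^\alpha\Bigr]^2=\mathbb E|\xi|^{2\ell}.
$$

Since $\max_jp_j\le1/12$, the indices can be divided greedily into six groups, each of mass at least $1/12$. The collision probability $c_\ell$ is at most the largest atom of the resulting six-cell multinomial law. That law consists of six independent Poisson variables, with means at least $\ell/12$ and total mean $\ell$, conditioned to sum to $\ell$. Hence $c_\ell\le C\ell^{-3}\ell^{1/2}$ for $\ell\ge1$.

It follows that $\mathbb E(1-|\xi|^2)^{-2}=\sum_\ell(\ell+1)c_\ell\le C$. By the Cauchy–Schwarz and Khintchine inequalities,

$$
\sum_{\ell\ge2}c_\ell=\mathbb E\frac{|\xi|^4}{1-|\xi|^2}\le C(\mathbb E|\xi|^8)^{1/2}\le C\|\mathbf p\|_2^4 .
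$$

Therefore $\Lambda=1+U+R$, where $U=(y-1)\sum_jp_j(b_j-1)$ is orthogonal to $R$, and

$$
\mathbb E_0U^2=\|\mathbf p\|_2^2,\qquad\mathbb E_0|U|^3\le C\|\mathbf p\|_2^3,\qquad\mathbb E_0R^2\le C\|\mathbf p\|_2^4 .
$$

For $v\ge-1$,

$$
(1+v)\log(1+v)-v\le\tfrac12v^2+\tfrac12\min\{|v|^3,v^2\}.
$$

At $v=U+R$, the minimum is at most $8|U|^3+4R^2$. Taking $P_0$-expectations proves (5). ∎

### B. Proof of Proposition 3

Consistency means that there are a $k$-set $T$ containing the support of $\mathbf x'$ and signs $\varepsilon_{ij}$ such that

$$
\sum_{j\in T}\varepsilon_{ij}a_{ij}x_j'=\mathbf a_i^\top\mathbf x,\qquad i=1,\dots,k+1 .
$$

There are finitely many choices of $(T,\varepsilon)$, so we fix one.

Suppose that $T$ misses part of the support of $\mathbf x$. Given the columns in $T$, the right side has a density on $\mathbb R^{k+1}$. Almost surely it lies outside the $k$-dimensional range of the left side.

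Otherwise, put $\mathbf g_i=(\varepsilon_{ij}a_{ij})_{j\in T}$ and $\mathbf x^{(i)}=(\varepsilon_{ij}x_j)_{j\in T}$. The equations become $\langle\mathbf g_i,\mathbf x_T'-\mathbf x^{(i)}\rangle=0$. Almost surely, the first $k$ determine $\mathbf x_T'$, independently of $\mathbf g_{k+1}$. The last equation then fails almost surely unless $\mathbf x_T'=\mathbf x^{(k+1)}$. ∎

## Appendix B: Proofs of Achievability Results

We use Bernstein's inequality, symmetrization, contraction, and Gaussian concentration in their standard forms [19].

### A. Proofs of Theorem 1 for $k\ge11$ and of Theorem 2(ii)

For top-$k$ selection, $\sum_{j\in S\setminus\widehat S}s_j\le\sum_{j\in\widehat S\setminus S}s_j$. Hence, for any $\beta,\tau>0$,

$$
\beta\operatorname{leak}(\widehat S)\le k\tau+\sum_{j\in S}|s_j-\beta p_j|+\sum_{j\notin S}(s_j-\tau)_+. \tag{15}
$$

Take the scores (2) with $f=f_k$. Let $\beta=\beta_f$ and $\tau\le1/k$. The summands $X_j=f(y)(b_j-1)$ have mean $\beta p_j$ and second moment at most $C$.

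For $|v|<1$, the power series of $e^{-v}/(1-v)$ shows that it is at most $1+v^2/(2-2|v|)$. Since $|\tau f|\le k^{-3/4}$, for $j\notin S$ we obtain

$$
\mathbb Ee^{\tau X_j}=\mathbb E\frac{e^{-\tau f}}{1-\tau f}\le e^{(1+\delta)\tau^2/2},\qquad\delta=\frac1{k^{3/4}-1}. \tag{16}
$$

Here $\delta\le1/2$ for $k\ge11$. Insert the bound $(s-\tau)_+\le(m\tau)^{-1}e^{m\tau(s-\tau)}$ into (15) to get

$$
\frac{\mathbb E(\beta\operatorname{leak}-k\tau)_+}{k\tau}\le\frac C{\sqrt{m\tau^2}}+\frac nk\cdot\frac{e^{-(1-\delta)m\tau^2/2}}{m\tau^2}. \tag{17}
$$

For Theorem 1, take $\tau=\epsilon/(8k)$. If $m\ge Ck^2\epsilon^{-2}\log(n/k)$, the right side of (17) is at most $1/4$. By Markov's inequality, $\operatorname{leak}\le2k\tau/\beta\le\epsilon$ with probability at least $3/4$.

For Theorem 2(ii), take $\tau=(1-\gamma)\epsilon/k$, where $\gamma\in(0,1)$ satisfies $\vartheta(1-\gamma)^2>2$. The right side of (17) tends to zero, and $\beta\to1$. Thus $\operatorname{leak}\le(1-\gamma)\epsilon+o_{\mathbb P}(1)$, uniformly in $\mathbf x$.

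It remains to treat the plug-in spherical rule. Put $Y=ny/\|\mathbf a\|_2^2$ and $B_j=nb_j/\|\mathbf a\|_2^2$, and let $\bar y$ be the mean intensity. Up to a positive factor and a common shift, its scores are

$$
\frac1m\sum_i(Y_i-1)(B_{ij}-1)-(\bar y-1)\frac1m\sum_i(B_{ij}-1).
$$

By Bernstein's inequality, or [1, Theorem 4], the second term is $O(\log n/m)=o(1/k)$ for all $j$, with probability tending to one. This perturbation adds $o(1)$ to (15).

Now let $X_j=(Y-1)(B_j-1)$. Since $\mathbb E[yb_j]=1+p_j$ and the norm of $\mathbf a$ is independent of its direction,

$$
\mathbb EX_j=\frac{np_j-1}{n+1}.
$$

Each moment of $Y$ and $B_j$ is bounded in $n$. For $j\notin S$, the pair $(Y,B_j)$ converges in law to independent $\mathrm{Exp}(1)$ variables, so $\mathbb EX_j^2\to1$.

Replace $X_j$ by $\widetilde X_j=X_j\mathbf 1\{Y,B_j\le10\log n\}$. Each of the two tail events has probability at most $n^{-9}$, and $m\le n^2$ eventually. With probability tending to one, the replacement therefore changes no score. It changes the means by $O(n^{-4})$, so $\mathbb E\widetilde X_j\le0$ for $j\notin S$.

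Finally, $\tau|\widetilde X_j|=O(\log^2n/k)=o(1)$. A second-order expansion gives the bound in (16) for $\widetilde X_j$, with $\delta=o(1)$. Hence (17) holds with $\beta=1$ and an additional bias term $O(k/n)=o(1)$. ∎

### B. Proof of Theorem 3(i)

Let $v_j=|x_j|$, and relabel so that $S=\{1,\dots,k\}$ and $v_1\ge\dots\ge v_k$. Put $t=\max\{v_k,\sqrt\epsilon\}$, and let $\gamma\in(0,1)$ be chosen below. Call measurement $i$ *aligned* if, in circular distance,

$$
|\theta_{ij}-\theta_{i1}|\le\gamma\sqrt t\quad(2\le j\le k-1),\qquad|\theta_{ik}-\theta_{i1}|\le\gamma .
$$

Alignment has probability at least $(\gamma/\pi)^{k-1}\epsilon^{(k-2)/4}$. By (6), an aligned measurement satisfies

$$
\rho_i\le\frac{\gamma^2t}2\sum_{j\in S}|a_{ij}|. \tag{18}
$$

Let $\mathcal I$ be the set of aligned measurements, and let $N=|\mathcal I|$. If $C_k$ is large in terms of $k$ and $\gamma$, then $N\ge Ck\log n$ with probability at least $1-n^{-4}$. Condition on the phases. The moduli keep their original law.

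Put $\xi_{ij}=|a_{ij}|-\mathbb E|a_{ij}|$ and $z_-=\max\{-z,0\}$. For a unit vector $\mathbf w$, comparison of second and fourth moments gives

$$
\mathbb E\langle\boldsymbol\xi_i,\mathbf w\rangle_-=\tfrac12\mathbb E|\langle\boldsymbol\xi_i,\mathbf w\rangle|\ge2c_0
$$

for a universal $c_0\in(0,1)$.

Consider the largest deviation of $N^{-1}\sum_{i\in\mathcal I}\langle\boldsymbol\xi_i,\mathbf w\rangle_-$ from its mean, over unit vectors with $\|\mathbf w\|_1\le2\sqrt k$. By symmetrization and contraction, its expectation is at most $C\sqrt{k\log n/N}$. It is also an $N^{-1/2}$-Lipschitz function of the Gaussian entries. Therefore, with probability at least $1-n^{-4}$,

$$
\frac1N\sum_{i\in\mathcal I}\langle\boldsymbol\xi_i,\mathbf w\rangle_-\ge c_0\|\mathbf w\|_2\quad\text{whenever }\|\mathbf w\|_1\le2\sqrt k\|\mathbf w\|_2. \tag{19}
$$

With the same probability, $N^{-1}\sum_{i\in\mathcal I}\sum_{j\in S}|a_{ij}|\le2k$.

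Let $\mathbf h=\widehat{\mathbf u}-\mathbf v$. Since $\mathbf v$ is feasible for (7), $\sum_jh_j\le0$. Also $h_j\ge0$ off $S$, so $\|\mathbf h\|_1\le2\|\mathbf h_S\|_1\le2\sqrt k\|\mathbf h\|_2$. Feasibility of $\widehat{\mathbf u}$ gives

$$
\langle\boldsymbol\xi_i,\mathbf h\rangle\ge\sum_j|a_{ij}|h_j\ge-\rho_i .
$$

Combining this with (18) and (19) yields $c_0\|\mathbf h\|_2\le\gamma^2tk$. We choose $\gamma^2=c_0/(2k)$, so that $\|\mathbf h\|_2\le t/2$.

Because $\widehat S$ indexes the $k$ largest entries of $\widehat{\mathbf u}$,

$$
\|\mathbf v_{S\setminus\widehat S}\|_2\le\|\mathbf h_{S\setminus\widehat S}\|_2+\|\mathbf h_{\widehat S\setminus S}\|_2\le\sqrt2\|\mathbf h\|_2<t .
$$

If $t=\sqrt\epsilon$, the leak is below $\epsilon$. If $t=v_k$, no element of $S$ is missed. The total failure probability is at most $3n^{-4}\le n^{-2}$. ∎

### C. Proof of Theorem 3(ii)

Let $m$ now denote the size of each half, and take $\epsilon$ sufficiently small. Since $m\ge C\epsilon^{-1}\log n$ and $|f_{10}|\le1$, Bernstein's inequality gives $\max_j|\widehat p_j-p_j|\le\sqrt\epsilon$ with probability at least $0.9$. Condition on a first half with this property. Then $H$ is a nonempty subset of $S$. If $|H|=10$, the leak is zero, so assume $|H|\le9$.

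We have $|x_j|\le2\tau^2$ off $H$, and $|\sqrt{\widehat p_j}-|x_j||\le\tau^2$ on $H$. With $\Sigma=\sum_{j\in S}|a_j|$, this gives

$$
|\widehat\rho-\rho|\le2\tau^2\Sigma. \tag{20}
$$

Put $\mathcal V=\mathbb E\psi^2$ and $s_j=m^{-1}\sum_i\psi_i(b_{ij}-1)$.

**Size of $\mathcal V$.** Let $\tau\le t\le1$. Since $|H|\le9$, with probability at least $ct^4$ we have $\Sigma\le20$ and all phases in $H$ lie within $\sqrt t$ of the first one. On this event, (6) and (20) give $\widehat\rho\le Ct$. Hence $\mathbb P(\psi^2\ge(Ct)^{-4})\ge ct^4$. Integrating this tail bound yields

$$
\mathcal V\ge c\log(1/\epsilon). \tag{21}
$$

**Means.** Let $\Psi(u)=(u+2\tau)^{-2}$ for $u\ge-\tau$, continued by its tangent line for $u<-\tau$. For fixed moduli on $H$, define

$$
\widetilde\psi(z)=\Psi\Bigl(\sum_{j\in H}\sqrt{\widehat p_j}\,|a_j|-|z|\Bigr),\qquad z\in\mathbb C .
$$

This function is Lipschitz, and its distributional Laplacian is the locally integrable function $\Psi''+|\Psi'|/|z|$. For $j\notin H$, Gaussian integration by parts in $a_j$ gives

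$$
\mathbb E[\widetilde\psi(\mathbf a^*\mathbf x)(b_j-1)]=\beta p_j,\qquad\beta=\tfrac14\mathbb E\Delta\widetilde\psi(\mathbf a^*\mathbf x).
$$

Since $\Psi''=6\Psi^2$ on $(-\tau,\infty)$, we have $\beta\ge\frac32\mathbb E[\psi^2\mathbf 1\{\widehat\rho>-\tau\}]$.

By (20) and $\rho\ge0$, the event $\widehat\rho\le-\tau$ forces $\Sigma\ge1/(2\tau)$. It therefore has probability at most $Ce^{-c/\tau^2}$. Off this event $\widetilde\psi=\psi$, and on it $|\widetilde\psi-\psi|\le4\Sigma/\tau$. For small $\epsilon$ we conclude that

$$
\beta\ge\mathcal V,\qquad|\mathbb Es_j-\beta p_j|\le\epsilon^2\quad(j\notin H). \tag{22}
$$

**Fluctuations.** Fix $j\notin H$, and let $\psi_0$ be the value of $\psi$ when $a_j$ is set to zero. The function $\log\psi$ is $(2/\tau)$-Lipschitz in $\widehat\rho$, and $|x_j|\le2\tau^2$. For $\tau\le1/8$, it follows that

$$
e^{-|a_j|}\psi_0^2\le\psi^2\le e^{|a_j|}\psi_0^2 .
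$$

Since $\psi_0$ is independent of $a_j$, we get $\mathbb E\psi_0^2\le C\mathcal V$. Together with $\psi\le\tau^{-2}$, this gives

$$
\mathbb E|\psi(b_j-1)|^\ell\le C\,\ell!\,\mathcal V\,(C\tau^{-2})^{\ell-2},\qquad\ell\ge2 .
$$

Bernstein's inequality, a union bound, and (22) show that, with probability at least $0.9$,

$$
\max_{j\notin H}\Bigl|\frac{s_j}\beta-p_j\Bigr|\le C\sqrt{\frac{\log n}{m\mathcal V}}+\frac{C\log n}{\tau^2m\mathcal V}+\frac{\epsilon^2}{\mathcal V}.
$$

By (21) and the assumption on $m$, the right side is at most $\epsilon/20$. Every missed support coordinate is outranked by a coordinate outside $S$, so its energy is at most $\epsilon/10$. At most ten coordinates are missed, and the leak is at most $\epsilon$. ∎

Theorem 3 completes the upper bound in Theorem 1, because $\log(n/k)\asymp\log n$ when $k\le10$ and $n\ge C_0k$. Part (i) covers $2\le k\le9$. It also covers $k=10$ with $\epsilon_0<\epsilon\le1/4$, where $\omega_{10}(\epsilon)\asymp\epsilon^2$. Part (ii) covers the remaining case.
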